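\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ox}{\bar x}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Hs}{\overline{\nabla}^2}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}

\title{Second-order necessary conditions for $C^{1,1}$ sparsity constrained optimization with the optimal number of limiting Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of $f(x)$ subject to $\|g(x)\|_0\le s$, where $f$ and $g$ are of class $C^{1,1}$. The known necessary conditions in terms of the limiting second-order subdifferential choose a new second-order element for every direction. We prove that, under metric subregularity, $\lceil N/2\rceil$ limiting Hessians of the Lagrangian suffice, where $N$ is the number of active branches: on the linearization of each branch, one of these matrices is positive semidefinite. This number is optimal for every number of constraints and every sparsity level. We also obtain a direction-independent multiplier under a condition that follows from each of local complementary slackness, the intersection property, and the Mangasarian--Fromovitz constraint qualification. For affine $g$, we characterize the linearized cones for which one matrix always suffices.
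\end{abstract}

\section{Introduction}

Many models in statistics, signal recovery and machine learning bound the number of nonzero entries of a vector. They lead to the problem
\begin{equation}\label{SP}
\min f(x)\ \ \text{s.t.}\ \ x\in\Omega:=\{x\in\R^n:\|g(x)\|_0\le s\},\tag{SP}
\end{equation}
in which $f\colon\R^n\to\R$, $g\colon\R^n\to\R^m$, the integer $s$ satisfies $0<s<m$, and $\|\cdot\|_0$ counts nonzero entries. Near a feasible point $\ox$, the set $\Omega$ is the union of
\[
N:=\binom{m-\|g(\ox)\|_0}{m-s}
\]
branches, each described by $m-s$ equations. The linearized cone $L(\ox)$ is accordingly a union of $N$ subspaces.

For $C^2$ data, Gfrerer \cite{Gfrerer} obtained second-order conditions for disjunctive programs with multipliers that depend on the direction. Mehlitz \cite{Mehlitz} used a single multiplier under a linear independence condition. Cardinality constraints were treated by Bucher and Schwartz \cite{BS}. In this setting, each multiplier determines one Hessian matrix.

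For $C^{1,1}$ data, the Hessian has to be replaced by a set. Hiriart-Urruty et al.\ \cite{HSN} worked with the generalized Hessian matrix. The limiting second-order subdifferential $\partial^2$ was used by Chieu et al.\ \cite{CLY} for unconstrained problems, by An and Tuyen \cite{AT} for nonlinear programs, and by Huyen et al.\ \cite{HJT1,HJT} for sparse problems. The result closest to ours is \cite[Theorems 6 and 7]{HJT}. It states that, at a local solution of \eqref{SP} satisfying the Abadie constraint qualification (ACQ), the Lagrangian $\Lag$ and the multiplier set $\Lambda(\ox)$ satisfy
\begin{equation}\label{BSOC}
\forall d\in L(\ox)\ \ \exists\lambda\in\Lambda(\ox)\ \ \exists z\in\partial^2\Lag(\ox,\lambda)(d):\quad \langle z,d\rangle\ge0 .
\end{equation}
Moreover, $\lambda$ can be taken independent of $d$ under local complementary slackness or the intersection property.

Even when $\lambda$ is fixed, the elements $z$ in \eqref{BSOC} that belong to different directions are unrelated. As a result, \eqref{BSOC} can hold with strict inequality for all $d\ne0$ at a saddle point where every limiting Hessian is indefinite (Example~\ref{ex-strict}). We therefore ask whether one can take $z=Ad$, with a limiting Hessian $A$ that is fixed on each branch, and how many matrices are then needed.

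\medskip
The paper makes the following contributions.
\begin{itemize}
\item Under the metric subregularity constraint qualification, at most $\lceil N/2\rceil$ pairs $(\lambda,A)$ are needed (Theorem~\ref{main}(iii)).
\item We introduce a tangential complementarity condition. It is implied by each of the two additional hypotheses of \cite{HJT}, and also by the Mangasarian--Fromovitz constraint qualification. Together with the ACQ, it gives \eqref{BSOC} with one multiplier. Together with a uniform version of the ACQ, it gives one multiplier and $\lceil N/2\rceil$ matrices (Theorem~\ref{main}(i),(ii)).
\item The number $\lceil N/2\rceil$ cannot be lowered for any values of $m$, $s$ and $\|g(\ox)\|_0$, even if $g(x)=x$ (Theorem~\ref{sharp}). For affine $g$, one matrix suffices for all objectives exactly when $L(\ox)$ is a subspace or a union of hyperplanes of its span that share a subspace of codimension two (Theorem~\ref{classify}).
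\end{itemize}

The matrix conclusions need more than the ACQ, and Examples~\ref{ex-spiral} and~\ref{ex-nine} show that this cannot be avoided. If $g$ is semialgebraic or analytic, however, the ACQ coincides with its uniform version. For such $g$ and every $C^{1,1}$ objective, the matrix conclusion thus holds under the very hypotheses used in \cite{HJT} to obtain one multiplier.

Our basic tools are Jensen's lemma and the stability of touching test functions, both taken from the theory of viscosity solutions \cite{CIL}. For earlier links between that theory and generalized Hessians, see Ioffe and Penot \cite{IP} and Barbet et al.\ \cite{BDS}. Jensen's lemma readily gives a positive semidefinite limiting Hessian at an unconstrained minimizer, and similarly on one subspace; we claim no novelty for this. The new steps are the treatment of degenerate branches, the use of one matrix for two branches, and the lower bounds.

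Section~\ref{S2} collects the tools. Section~\ref{S3} contains the necessary conditions, and Section~\ref{S4} proves their sharpness. Section~\ref{S5} concludes.

\section{Preliminaries}\label{S2}

We refer to \cite{Mord,RW} for background in variational analysis. The \emph{contingent cone} $T_X(\ox)$ to a set $X$ at $\ox\in X$ consists of all $d$ with $\liminf_{t\downarrow0}t^{-1}\dist(\ox+td,X)=0$. We write $X^\perp$ for the set of vectors orthogonal to $X$. For symmetric matrices $A,B$ and a cone $K$, the phrase ``$A\succeq B$ on $K$'' means that $\langle Ad,d\rangle\ge\langle Bd,d\rangle$ for all $d\in K$.

A function is of class $C^{1,1}$ if it has a locally Lipschitz gradient. For such a function $\varphi$, the \emph{limiting second-order subdifferential} is given by
\[
\partial^2\varphi(\ox)(d)=\partial\langle d,\nabla\varphi\rangle(\ox),
\]
where $\partial$ is the limiting subdifferential; see \cite[Theorem 1.90]{Mord}.

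\begin{definition}[{see \cite[Theorem 13.52]{RW}}]
Let $\varphi$ be of class $C^{1,1}$. A \emph{limiting Hessian} of $\varphi$ at $\ox$ is a limit of matrices $\nabla^2\varphi(x_k)$, where $x_k\to\ox$ and $\nabla\varphi$ is differentiable at each $x_k$. The set of limiting Hessians is denoted by $\Hs\varphi(\ox)$.
\end{definition}

The set $\Hs\varphi(\ox)$ is nonempty and compact, and it consists of symmetric matrices. Its convex hull is the generalized Hessian matrix of \cite{HSN}. Since limits of gradients are limiting subgradients,
\begin{equation}\label{Ad}
Ad\in\partial^2\varphi(\ox)(d)\qquad\forall A\in\Hs\varphi(\ox),\ \forall d\in\R^n .
\end{equation}

We use Rademacher's theorem, and the fact that the derivative of a locally Lipschitz map vanishes almost everywhere on its zero set \cite[Section 3.1.2]{EG}. A function $\psi$ is \emph{semiconcave} if $\psi-K\|\cdot\|^2$ is concave for some $K$. The next statement is Aleksandrov's theorem combined with Jensen's lemma, applied to $-\psi-\frac\varepsilon2\|\cdot-a\|^2$.

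\begin{lemma}[{see \cite[Theorem A.2 and Lemma A.3]{CIL}}]\label{Jensen}
Let $\psi$ be semiconcave near a point $a$ of a Euclidean space, and let $a$ be a local minimizer of $\psi$. For each $\varepsilon>0$, there is a set of positive measure, within distance $\varepsilon$ of $a$, at whose points $\psi$ has a second-order Taylor expansion with Hessian $\succeq-\varepsilon\,\Id$.
\end{lemma}

For $\varphi$ of class $C^{1,1}$ and $t>0$, put
\[
\varphi_t(d):=t^{-2}\big(\varphi(\ox+td)-\varphi(\ox)-t\langle\nabla\varphi(\ox),d\rangle\big).
\]
The same notation is used componentwise for maps. Let $\ell$ be a Lipschitz constant of $\nabla\varphi$ near $\ox$. On any given ball, $\nabla\varphi_t$ is $\ell$-Lipschitz for small $t$. By the Arzel\`a--Ascoli theorem, every sequence $t_k\downarrow0$ has a subsequence along which $\varphi_{t_k}$ converges locally uniformly.

Denote the set of all such limits by $\mathcal B(\varphi)$. Every $\Phi\in\mathcal B(\varphi)$ has an $\ell$-Lipschitz gradient on $\R^n$, with $\Phi(0)=0$ and $\nabla\Phi(0)=0$. The set $\mathcal B(\varphi)$ is compact for locally uniform convergence, by a diagonal argument. It is also invariant under the rescalings $\Phi\mapsto\tau^{-2}\Phi(\tau\,\cdot)$, $\tau>0$.

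The following lemma is a version, relative to a subspace, of the usual stability argument for viscosity solutions.

\begin{lemma}\label{touch}
Let $\Phi\in\mathcal B(\varphi)$, let $W$ be a subspace, and let $a\in W$. Suppose that a polynomial $q$ of degree at most two satisfies $q(a)=\Phi(a)$ and
\[
\Phi(w)\ge q(w)+o(\|w-a\|^2)\quad\text{as }w\to a\text{ in }W.
\]
Then some $A\in\Hs\varphi(\ox)$ satisfies $A\succeq\nabla^2q$ on $W$.
\end{lemma}

\begin{proof}
For $w\in W$ and $y\in W^\perp$, we have
\[
\Phi(w+y)\ge\Phi(w)+\langle\nabla\Phi(a),y\rangle-\ell\|w-a\|\|y\|-\tfrac\ell2\|y\|^2 .
\]
Fix $\varepsilon>0$ and put
\[
\tilde q(w+y):=q(w)+\langle\nabla\Phi(a),y\rangle-\varepsilon\|w-a\|^2-\big(\ell^2/\varepsilon+\ell/2+1\big)\|y\|^2 .
\]
Then $(\Phi-\tilde q)(w+y)\ge\frac\varepsilon2\|w-a\|^2+\|y\|^2$ near $a$. Thus $a$ is a strict local minimizer of $\Phi-\tilde q$ in $\R^n$.

Let $\varphi_{t_k}\to\Phi$. For large $k$, the functions $\varphi_{t_k}-\tilde q$ have local minimizers that tend to $a$. Lemma~\ref{Jensen} and Rademacher's theorem give points $b_k\to a$ with
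\[
\nabla^2\varphi(\ox+t_kb_k)=\nabla^2\varphi_{t_k}(b_k)\succeq\nabla^2\tilde q-k^{-1}\Id .
\]
Any cluster point of these matrices lies in $\Hs\varphi(\ox)$ and is $\succeq\nabla^2q-2\varepsilon\,\Id$ on $W$. Let $\varepsilon\downarrow0$ and use the compactness of $\Hs\varphi(\ox)$.
\end{proof}

\section{Second-order optimality conditions}\label{S3}

From now on, $f$ and $g$ in \eqref{SP} are of class $C^{1,1}$ and $\ox\in\Omega$. Put $\mathcal S:=\{z\in\R^m:\|z\|_0\le s\}$ and
\[
r:=m-s,\qquad Z:=\{i:g_i(\ox)=0\},\qquad \I:=\{I\subset Z:|I|=r\}.
\]
The $N$ elements of $\I$ are called \emph{branches}. Two branches are \emph{adjacent} if they have exactly $r-1$ common elements. For any $I\subset Z$, write $g_I:=(g_i)_{i\in I}$ and
\[
\Omega_I:=\{x:g_I(x)=0\},\qquad L_I:=\{d:\langle\nabla g_i(\ox),d\rangle=0\ \ \forall i\in I\}.
\]
Near $\ox$, the set $\Omega$ coincides with $\bigcup_{I\in\I}\Omega_I$. The \emph{linearized cone} $L(\ox):=\bigcup_{I\in\I}L_I$ contains $T_\Omega(\ox)$, and
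\begin{equation}\label{perp}
L(\ox)^\perp=\bigcap_{I\in\I}\mathrm{span}\{\nabla g_i(\ox):i\in I\}.
\end{equation}
The Lagrangian is $\Lag(x,\lambda):=f(x)+\langle\lambda,g(x)\rangle$, and its derivatives are always taken in $x$. The set $\Lambda(\ox)$ consists of all $\lambda$ that are supported in some branch and satisfy $\nabla\Lag(\ox,\lambda)=0$.

\begin{definition}
The point $\ox$ satisfies
\begin{enumerate}
\item[(i)] the \emph{Abadie constraint qualification} (ACQ) if $T_\Omega(\ox)=L(\ox)$;
\item[(ii)] the \emph{uniform ACQ} (UACQ) if there is one sequence $t_k\downarrow0$ such that $\dist(\ox+t_kd,\Omega)=o(t_k)$ for every $d\in L(\ox)$;
\item[(iii)] the \emph{metric subregularity constraint qualification} (MSCQ) if, for some $\kappa>0$, one has $\dist(x,\Omega)\le\kappa\dist(g(x),\mathcal S)$ for all $x$ near $\ox$;
\item[(iv)] the \emph{Mangasarian--Fromovitz constraint qualification} (MFCQ) if $\nabla g_I(\ox)$ has rank $r$ for every $I\in\I$.
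\end{enumerate}
\end{definition}

Two further hypotheses appear in \cite{HJT}. \emph{Local complementary slackness}, attributed there to Movahedian et al., means that $\Omega$ coincides near $\ox$ with a single $\Omega_I$, $I\in\I$. The \emph{intersection property}, which originates in \cite{FKO}, means that $\|g(\ox)\|_0=s$ or $L(\ox)^\perp=\{0\}$. We replace both by one condition on the sets
\[
\Omega^\lambda:=\{x\in\Omega:\langle\lambda,g(x)\rangle=0\}.
\]
Sets of this kind are customary in nonlinear programming; see, e.g., \cite[Theorem 3.5]{AT}.

\begin{definition}
The \emph{tangential complementarity condition} (TCC) holds at $\ox$ if, for each $v\in L(\ox)^\perp$, there is $\lambda$ supported in some branch such that $\nabla g(\ox)^T\lambda=v$ and
\[
\dist(x,\Omega^\lambda)=o(\|x-\ox\|)\quad\text{as }x\to\ox\text{ in }\Omega .
\]
\end{definition}

\begin{proposition}\label{CQ}
The following assertions hold.
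\begin{enumerate}
\item[\rm(i)] MFCQ $\Rightarrow$ MSCQ $\Rightarrow$ UACQ $\Rightarrow$ ACQ. The MSCQ holds if $g$ is affine. If $g$ is semialgebraic or analytic, then ACQ $\Leftrightarrow$ UACQ.
\item[\rm(ii)] Each of the following implies the TCC: {\rm(a)} local complementary slackness; {\rm(b)} the intersection property; {\rm(c)} $g$ is affine; {\rm(d)} $\operatorname{rank}\nabla g_Z(\ox)>r$; {\rm(e)} the MFCQ.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Near $\ox$ we have $\dist(g(x),\mathcal S)=\min_{I\in\I}\|g_I(x)\|$. Hence the MSCQ holds whenever every branch has a local error bound
\begin{equation}\label{eb}
\dist(x,\Omega_I)\le\kappa\|g_I(x)\|.
\end{equation}
This is the case for affine $g$ and, by Lyusternik's theorem, under the MFCQ. If $d\in L_I$, then $g_I(\ox+td)=O(t^2)$, so the MSCQ implies the UACQ along every sequence $t_k\downarrow0$. The implication UACQ $\Rightarrow$ ACQ is immediate.

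If $g$ is semialgebraic or analytic, the bounded function $t\mapsto t^{-1}\dist(\ox+td,\Omega)$ is, for small $t>0$, definable in an o-minimal structure. By the monotonicity theorem \cite{DM}, it has a limit as $t\downarrow0$. Under the ACQ, this limit is zero for all $d\in L(\ox)$.

(ii) Let $v\in L(\ox)^\perp$. By \eqref{perp}, every branch supports some $\lambda$ with $\nabla g(\ox)^T\lambda=v$.

In case (a), take the branch that describes $\Omega$. Then $\Omega^\lambda=\Omega$ near $\ox$. In case (b), either $N=1$ and (a) applies, or $v=0$ and we take $\lambda=0$. In case (c), any branch will do, since $\langle\lambda,g(x)\rangle=\langle v,x-\ox\rangle=0$ for $x\in\Omega$ near $\ox$.

In case (d), choose $r+1$ independent vectors among $\nabla g_i(\ox)$, $i\in Z$. The spans of their $r$-element subsets intersect in $\{0\}$, so (b) holds.

In case (e), we may assume by (d) that $\nabla g_Z(\ox)$ has rank $r$. Then $L_I=L_Z$ for all $I\in\I$. Fix a branch $I$ and choose $\lambda$ supported in it, so that $\Omega_I\subset\Omega^\lambda$. A point $x\in\Omega$ near $\ox$ lies in some $\Omega_{I'}$, whence $\nabla g_{I'}(\ox)(x-\ox)=O(\|x-\ox\|^2)$. Thus $\dist(x-\ox,L_Z)=O(\|x-\ox\|^2)$, and so $g_I(x)=O(\|x-\ox\|^2)$. Now apply \eqref{eb}.
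\end{proof}

As in \cite{HJT}, condition \eqref{BSOC} is called the \emph{basic second-order condition} (BSOC). It is called the \emph{strong second-order condition} (SSOC) when $\lambda$ does not depend on $d$. Their \emph{strict} versions require $\langle z,d\rangle>0$ for $d\ne0$. We shall establish the following stronger property.

\begin{definition}
Let $\rho\ge0$. A \emph{certificate of modulus $\rho$} at $\ox$ is a finite set of pairs $(\lambda,A)$, with $\lambda\in\Lambda(\ox)$ and $A\in\Hs\Lag(\ox,\lambda)$, such that for every $I\in\I$ one of the pairs satisfies
\[
A\succeq2\rho\,\Id\quad\text{on }L_I .
\]
\end{definition}

By \eqref{Ad}, a certificate implies the BSOC. It implies the SSOC if all its pairs have the same multiplier. If $\rho>0$, the respective strict versions follow.

We next identify unions of subspaces on which one matrix is enough.

\begin{definition}
A set $P\subset\R^n$ is a \emph{pencil} if it is a subspace, or if it is a finite union of at least two distinct hyperplanes of a subspace $W$, all containing a common subspace of codimension two in $W$.
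\end{definition}

If $I$ and $I'$ are adjacent, then $L_I$ and $L_{I'}$ have codimension at most one in $L_{I\cap I'}$. Hence $L_I\cup L_{I'}$ is a pencil.

\begin{proposition}\label{pencil}
Let $\varphi$ be of class $C^{1,1}$ and let $P$ be a pencil. If some member of $\mathcal B(\varphi)$ is nonnegative on $P$, then some $A\in\Hs\varphi(\ox)$ satisfies $A\succeq0$ on $P$.
\end{proposition}

\begin{proof}
Let $W:=\operatorname{span}P$. The set $\mathcal B_P:=\{\Phi\in\mathcal B(\varphi):\Phi\ge0\text{ on }P\}$ is nonempty, compact and invariant under rescaling. Therefore
\[
\psi(d):=\min_{\Phi\in\mathcal B_P}\Phi(d)
\]
is continuous, positively homogeneous of degree two, and nonnegative on $P$. If $\psi\ge0$ on $W$, apply Lemma~\ref{touch} to any $\Phi\in\mathcal B_P$, with $a=0$ and $q=0$.

Otherwise, $\psi$ takes a negative value on a connected component $D$ of $W\setminus P$. Modulo the common subspace of codimension two, $P$ is a union of at least two lines in a plane, and $D$ is a sector between consecutive lines. Thus there are linear forms $\alpha,\beta$ with
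\[
D=\{d\in W:\alpha(d)>0,\ \beta(d)>0\},
\]
and the boundary of $D$ in $W$ lies in $P$. Since $P=-P$ meets neither $D$ nor $-D$,
\begin{equation}\label{ab}
\alpha\beta\le0\quad\text{on }P .
\end{equation}

Let $\varepsilon>0$ be so small that $\psi_\varepsilon:=\psi+\varepsilon\|\cdot\|^2$ is still negative somewhere on $D$. The compact set $\{d\in\mathrm{cl}\,D:\|d\|=1,\ \psi_\varepsilon(d)\le0\}$ misses $P$, so it lies in $D$. By homogeneity, $\psi_\varepsilon/(\alpha\beta)$ attains a negative minimum $-c$ over $D$ at some $a\in D$. Choose $\Phi\in\mathcal B_P$ with $\Phi(a)=\psi(a)$. Then
\[
\Phi\ge\psi\ge q:=-\varepsilon\|\cdot\|^2-c\,\alpha\beta\quad\text{on }D,
\]
with equality at $a$. Since $D$ is open in $W$, Lemma~\ref{touch} gives $A\in\Hs\varphi(\ox)$ with $\langle Ad,d\rangle\ge2q(d)$ on $W$. By \eqref{ab}, $A\succeq-2\varepsilon\,\Id$ on $P$. Let $\varepsilon\downarrow0$.
\end{proof}

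We can now state the main result. The case $\rho=0$ corresponds to local optimal solutions, and the case $\rho>0$ to isolated local solutions of order $2$.

\begin{theorem}[Necessary optimality conditions]\label{main}
Let $\rho\ge0$, and suppose that $f(x)\ge f(\ox)+\rho\|x-\ox\|^2$ for all $x\in\Omega$ near $\ox$.
\begin{enumerate}
\item[\rm(i)] Assume the ACQ and the TCC. Then there is $\bar\lambda\in\Lambda(\ox)$ such that, for each $d\in L(\ox)$, some $A\in\Hs\Lag(\ox,\bar\lambda)$ satisfies $\langle Ad,d\rangle\ge2\rho\|d\|^2$. In particular, the SSOC holds, and it is strict if $\rho>0$.
\item[\rm(ii)] Assume the UACQ and the TCC. Then there is $\bar\lambda\in\Lambda(\ox)$ such that, for each pencil $P\subset L(\ox)$, some $A\in\Hs\Lag(\ox,\bar\lambda)$ satisfies $A\succeq2\rho\,\Id$ on $P$. Moreover, there is a certificate of modulus $\rho$ with at most $\lceil N/2\rceil$ pairs, all having the multiplier $\bar\lambda$.
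\item[\rm(iii)] Assume the MSCQ. Then there is a certificate of modulus $\rho$ with at most $\lceil N/2\rceil$ pairs.
\end{enumerate}
\end{theorem}

\begin{proof}
Subtracting $\rho\|\cdot-\ox\|^2$ from $f$ leaves $\Lambda(\ox)$ unchanged and shifts all limiting Hessians by $-2\rho\,\Id$. We may therefore assume that $\rho=0$, $\ox=0$ and $f(0)=0$. The ACQ holds in all three parts, so $\langle\nabla f(0),d\rangle\ge0$ on the symmetric cone $L(0)$. Hence
\begin{equation}\label{first}
\nabla f(0)\in L(0)^\perp .
\end{equation}

(i) Let $\bar\lambda$ be given by the TCC for $v=-\nabla f(0)$, and put $\varphi:=\Lag(\cdot,\bar\lambda)$. Then $\bar\lambda\in\Lambda(0)$, $\varphi(0)=0$ and $\nabla\varphi(0)=0$.

Let $d\in L(0)\setminus\{0\}$, and choose $t_k\downarrow0$ with $\dist(t_kd,\Omega)=o(t_k)$. Passing to a subsequence, let $\varphi_{t_k}\to\Phi$. The TCC provides $d_k\to d$ with $t_kd_k\in\Omega^{\bar\lambda}$. Consequently,
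\begin{equation}\label{nonneg}
\Phi(d)=\lim_k\varphi_{t_k}(d_k)=\lim_kt_k^{-2}f(t_kd_k)\ge0 .
\end{equation}
The function $\gamma(\tau):=\Phi(\tau d)$ satisfies $\int_0^1(1-\tau)\gamma''(\tau)\,d\tau=\Phi(d)\ge0$. Hence $\gamma''(\tau)$ exists and is nonnegative for some $\tau$. Lemma~\ref{touch}, with $W=\R d$ and $a=\tau d$, gives the required matrix. The SSOC follows from \eqref{Ad}.

\medskip
(ii) Keep $\bar\lambda$ and $\varphi$. Take the sequence $t_k$ from the UACQ and pass to a subsequence with $\varphi_{t_k}\to\Phi$. Now \eqref{nonneg} holds with this one function $\Phi$ for all $d\in L(0)$. Proposition~\ref{pencil} gives the first assertion.

The $r$-element subsets of a finite set can be listed so that consecutive ones are adjacent; this is the revolving-door order \cite[Section 7.2.1.3]{Knuth}. Hence $\I$ splits into adjacent couples and at most one remaining branch. Each of these $\lceil N/2\rceil$ groups defines a pencil, which proves the second assertion.

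\medskip
(iii) By \eqref{perp} and \eqref{first}, each branch $I$ supports a multiplier $\lambda^I\in\Lambda(0)$. Fix any such choice. We may assume $L(0)\ne\{0\}$, since otherwise any one pair is a certificate.

Choose $t_k\downarrow0$ with $f_{t_k}\to F$ and $g_{t_k}\to G$ locally uniformly. Put
\[
\Phi_I:=F+\langle\lambda^I,G\rangle\in\mathcal B(\Lag(\cdot,\lambda^I)).
\]
Let $R_I(d)$ be the projection of $G_I(d)$ onto the orthogonal complement of the range of $\nabla g_I(0)$. Both $\Phi_I$ and $R_I$ have globally Lipschitz derivatives. With $\kappa$ from the MSCQ, set
\[
C:=\kappa\|\nabla f(0)\|+\max_{I\in\I}\|\lambda^I\|.
\]

Let $V$ be maximal under inclusion among the subspaces $L_I$, $I\in\I$, and put $\I_V:=\{I\in\I:L_I=V\}$. By maximality, $V_0:=V\setminus\bigcup_{I\in\I\setminus\I_V}L_I$ is dense in $V$.

\medskip
\textbf{Step 1.} \emph{For all $d\in V_0$ and $I\in\I_V$, there is $I'\in\I_V$ such that}
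\begin{equation}\label{compare}
R_{I'}(d)=0\quad\text{and}\quad0\le\Phi_{I'}(d)\le\Phi_I(d)+C\|R_I(d)\| .
\end{equation}

Choose $w$ with $G_I(d)+\nabla g_I(0)w=R_I(d)$, and put $x_k:=t_kd+t_k^2w$. Since $d\in L_I$, we have $t_k^{-2}g_I(x_k)\to R_I(d)$. Also $t_k^{-2}\Lag(x_k,\lambda^I)\to\Phi_I(d)$. Therefore
\begin{equation}\label{fx}
\lim_kt_k^{-2}f(x_k)\le\Phi_I(d)+\|\lambda^I\|\,\|R_I(d)\| .
\end{equation}

The MSCQ gives $y_k\in\Omega$ with $\|y_k-x_k\|\le\kappa\|g_I(x_k)\|$. In particular, $y_k/t_k\to d$. Along a subsequence, all $y_k$ lie in one set $\Omega_{I'}$. Then $d\in L_{I'}$, and $d\in V_0$ forces $I'\in\I_V$. From $g_{I'}(y_k)=0$ we get
\[
(g_{t_k})_{I'}(y_k/t_k)=-t_k^{-2}\nabla g_{I'}(0)y_k .
\]
Thus $G_{I'}(d)$ lies in the range of $\nabla g_{I'}(0)$, that is, $R_{I'}(d)=0$. Furthermore,
\[
0\le t_k^{-2}f(y_k)=t_k^{-2}\Lag(y_k,\lambda^{I'})\to\Phi_{I'}(d).
\]
Finally, $f(y_k)-f(x_k)\le(\|\nabla f(0)\|+o(1))\,\kappa\|g_I(x_k)\|$. Together with \eqref{fx}, this gives \eqref{compare}.

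\medskip
\textbf{Step 2.} \emph{There are $I\in\I_V$ and $A\in\Hs\Lag(0,\lambda^I)$ with $A\succeq0$ on $V$.}

Define a continuous function on $V$ and closed subsets of $V$ by
\[
\Psi:=\min_{I\in\I_V}\big(\Phi_I+C\|R_I\|\big),\qquad
E_I:=\{d\in V:R_I(d)=0,\ \Psi(d)=\Phi_I(d)\},\quad I\in\I_V .
\]
For $d\in V_0$, apply \eqref{compare} to an index $I$ that attains the minimum. This shows that $d\in E_{I'}$ and $\Psi(d)\ge0$. By density, the sets $E_I$ cover $V$, and $\Psi\ge0=\Psi(0)$ on $V$.

We claim that $\Psi$ is semiconcave. If $a$ is interior to $E_I$ relative to $V$, then $R_I|_V$ and its derivative vanish at $a$. Since $\Psi\le\Phi_I+C\|R_I\|$, there is a constant $K$, independent of $a$ and $I$, such that
\[
\Psi(d)\le\Psi(a)+\langle\nabla\Phi_I(a),d-a\rangle+K\|d-a\|^2\qquad\forall d\in V .
\]
By continuity, this inequality extends to all $a$ in the closure of the interior of $E_I$. These closures cover $V$, because the $E_I$ form a finite closed cover. Hence $\Psi-K\|\cdot\|^2$ has a touching affine majorant at every point, so it is concave.

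At almost every $a\in E_I$, for the Lebesgue measure of $V$, the first and second derivatives of $R_I|_V$ vanish. This follows by applying twice the fact about zero sets recalled in Section~\ref{S2}. At such a point, $R_I(d)=o(\|d-a\|^2)$ for $d\in V$.

Given $\varepsilon>0$, Lemma~\ref{Jensen} now yields an index $I$ and a point $a\in E_I$ of this kind at which $\Psi$ has a second-order Taylor polynomial $q$ with $\nabla^2q\succeq-\varepsilon\,\Id$ on $V$. Then $\Phi_I(a)=q(a)$ and
\[
\Phi_I(d)\ge\Psi(d)-C\|R_I(d)\|=q(d)+o(\|d-a\|^2),\qquad d\in V .
\]
By Lemma~\ref{touch}, some $A\in\Hs\Lag(0,\lambda^I)$ satisfies $A\succeq-\varepsilon\,\Id$ on $V$. Let $\varepsilon\downarrow0$ along a sequence on which $I$ is constant.

\medskip
Call a branch $I$ \emph{simple} if $L_I$ is maximal and no other branch has the same subspace.

\medskip
\textbf{Step 3.} \emph{If $I$ and $I'$ are adjacent simple branches, then there are $\lambda\in\Lambda(0)$ and $A\in\Hs\Lag(0,\lambda)$ with $A\succeq0$ on $L_I\cup L_{I'}$.}

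Neither of $L_I$, $L_{I'}$ contains the other, so they are distinct hyperplanes of $L_{I\cap I'}$ and they span it. By \eqref{first}, $\nabla f(0)$ is orthogonal to $L_{I\cap I'}$. Hence some $\lambda\in\Lambda(0)$ is supported in $I\cap I'$. Apply Step 1 with the choice $\lambda^I=\lambda^{I'}=\lambda$, first to $V=L_I$ and then to $V=L_{I'}$. In both cases $\I_V$ is a singleton, so $F+\langle\lambda,G\rangle\ge0$ on $L_I\cup L_{I'}$. Proposition~\ref{pencil} applies.

\medskip
\textbf{Step 4.} \emph{Counting the pairs.}

If $N=1$, Step 2 suffices. If $\nabla g_Z(0)$ has rank greater than $r$, then part (ii) applies by Proposition~\ref{CQ}. Assume therefore that $p:=|Z|-r\ge1$ and that this rank is at most $r$.

Split $\I$ into the set $\I_0$ of branches whose subspace is not maximal, the set $\I_1$ of simple branches, and the rest $\I_2$. Choose a maximal collection of disjoint adjacent couples in $\I_1$, and let $\mathcal U\subset\I_1$ be the set of unmatched branches. No two members of $\mathcal U$ are adjacent. We claim that
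\begin{equation}\label{count}
|\mathcal U|\le|\I_0| .
\end{equation}

Let $I$ be simple. The vectors $\nabla g_i(0)$, $i\in I$, are dependent. Indeed, otherwise $L_I=L_Z$ would be contained in the subspace of every branch, which is impossible for a simple branch when $N>1$. Thus $L_{I\setminus\{i\}}=L_I$ for some $i\in I$. For each $j\in Z\setminus I$, the subspace of the branch $(I\setminus\{i\})\cup\{j\}$ is contained in $L_I$, and strictly so because $I$ is simple. Hence $I$ is adjacent to at least $p$ members of $\I_0$.

Conversely, let $I'\in\I_0$. Every branch adjacent to $I'$ is contained in one of the $p$ sets $I'\cup\{j\}$, $j\in Z\setminus I'$. Two distinct branches contained in the same such set are adjacent. Hence $I'$ is adjacent to at most $p$ members of $\mathcal U$. Double counting gives \eqref{count}.

Use Step 3 for each matched couple. Use Step 2 for each member of $\mathcal U$ and for each subspace that comes from $\I_2$; there are at most $|\I_2|/2$ of the latter. All maximal subspaces, and hence all $L_I$, are then accounted for. By \eqref{count}, the number of pairs is at most
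\[
\frac{|\I_1|-|\mathcal U|}2+|\mathcal U|+\frac{|\I_2|}2\le\frac{|\I_0|+|\I_1|+|\I_2|}2=\frac N2 .\qedhere
\]
\end{proof}

\begin{remark}
By Proposition~\ref{CQ}, Theorem~\ref{main}(i) contains the assertions on the SSOC and its strict version in \cite[Theorems 6 and 7]{HJT}. Under the MFCQ, Theorem~\ref{main}(ii) applies with no further hypothesis. For instance, if $g(x)=(x_2-x_1^2,\,x_2+x_1^2)$, $s=1$ and $\ox=0$, then the MFCQ holds, while local complementary slackness and the intersection property both fail.
\end{remark}

The next example shows that Theorem~\ref{main} rules out points that pass even the strict SSOC.

\begin{example}\label{ex-strict}
Let $n=m=3$, $s=2$, $g(x)=x+(1,1,0)$ and $\ox=0$. Let $f(x)=\varrho^2\cos3\vartheta$, where $(\varrho,\vartheta)$ are the polar coordinates of $(x_1,x_2)$. Then $f$ is of class $C^{1,1}$, $N=1$, $\Lambda(0)=\{0\}$ and $L(0)=\R^2\times\{0\}$. The Hessian of $f$ exists exactly when $\varrho>0$. In the polar frame, its restriction to $L(0)$ is
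\[
\begin{pmatrix}2\cos3\vartheta&-3\sin3\vartheta\\-3\sin3\vartheta&-7\cos3\vartheta\end{pmatrix}.
\]
Let $d\in L(0)$ be a unit vector with polar angle $\alpha$. The numbers $\langle Ad,d\rangle$, $A\in\Hs f(0)$, include $\pm2\cos3\alpha$ and $\pm7\sin3\alpha$. One of these is positive, so the strict SSOC holds. Since $f$ is odd, the convex hull of $\Hs f(0)$ even contains the zero matrix.

However, the determinant of the displayed matrix is at most $-9$. Thus there is no certificate, and Theorem~\ref{main} shows that $\ox$ is not a local solution.
\end{example}

\section{Sharpness of the optimality conditions}\label{S4}

We first show that the number of pairs in Theorem~\ref{main} cannot be reduced.

\begin{theorem}\label{sharp}
Let $1\le s<m=n$, $0\le k\le s$ and $g(x)=x$. There are a point $\ox$ with $\|\ox\|_0=k$ and a $C^{1,1}$ function $f$ such that $\ox$ is an isolated local solution of order $2$ of \eqref{SP}, and each $A\in\Hs f(\ox)$ is positive semidefinite on at most two of the subspaces $L_I$, $I\in\I$. Consequently, every certificate has at least $\lceil N/2\rceil$ pairs.
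\end{theorem}

\begin{proof}
The case $k=s$ is trivial, since then $N=1$. If $0<k<s$, take the function constructed below for the parameters $(n-k,s-k)$ in the last $n-k$ variables, add $\sum_{i\le k}(x_i-1)^2$, and let $\ox=e_1+\dots+e_k$. So let $k=0$ and $\ox=0$. The subspaces $L_I$ are then the coordinate subspaces $S_J:=\mathrm{span}\{e_j:j\in J\}$ with $|J|=s$.

\medskip
\textbf{Step 1.} \emph{A function that vanishes exactly on $\mathcal S$.}

Let $\mu=\mu(x)$ be the $(s+1)$-th largest of the numbers $|x_i|$. This function is $1$-Lipschitz and its zero set is $\mathcal S$. For $x\notin\mathcal S$, put $z_i:=|x_i|^{-1/2}\in(0,\infty]$ and $\zeta:=\mu^{-1/2}$. Let $\tau:=1/(48(s+1))$ and $\omega(t):=t+\tau t^2/2$. With the convention $0\cdot\infty=0$, define
\[
M(x):=\min\Big\{\sum_i\omega(\theta_i)z_i:\ \theta\in[0,1]^n,\ \sum_i\theta_i=s+1\Big\},\qquad u:=M^{-4}.
\]
Let $\theta=\theta(x)$ be the unique minimizer. Moving weight from $i$ to $j$ shows that
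\begin{equation}\label{exchange}
(1+\tau\theta_i)z_i\le(1+\tau\theta_j)z_j\quad\text{whenever }\theta_i>0\text{ and }\theta_j<1 .
\end{equation}
At least $s+1$ indices satisfy $z_j\le\zeta$. If some $i$ with $z_i>\zeta$ has $\theta_i>0$, then one of these indices has $\theta_j<1$. Also, at most $s$ indices satisfy $z_i<\zeta$, so those with $z_i\ge\zeta$ carry total weight at least one. Combining these observations with \eqref{exchange}, we obtain
\begin{equation}\label{bounds}
\theta_i>0\Rightarrow z_i\le2\zeta,\qquad\theta_j<1\Rightarrow z_j\ge\zeta/2,\qquad\zeta\le M\le3(s+1)\zeta .
\end{equation}
Thus $|x_i|\ge\mu/4$ if $\theta_i>0$, and $|x_j|\le4\mu$ if $\theta_j<1$. Moreover, $c^2\mu^2\le u\le\mu^2$, where $c:=(3s+3)^{-2}$.

Near a given $x\notin\mathcal S$, the indices with $x_i=0$ have zero weight by \eqref{bounds} and may be deleted. What remains is a strongly convex quadratic program over a fixed polytope, with smooth coefficients. Hence $\theta$ is locally Lipschitz and $\partial M/\partial z_i=\omega(\theta_i)$. In particular, $u$ is of class $C^{1,1}$ outside $\mathcal S$.

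\medskip
\textbf{Step 2.} \emph{The derivatives of $u$.}

Call $x$ \emph{regular} if all $x_i\ne0$ and $\theta$ is differentiable at $x$. Almost every point is regular. Fix such a point, and let $T_0$, $T_1$, $T_*$ be the sets of indices with $\theta_i=0$, $\theta_i=1$, and $0<\theta_i<1$, respectively. Since $\sum_i\theta_i$ is an integer, $|T_*|\ne1$.

Denote derivatives in a direction $d$ by primes. Put $\xi_i:=d_i/x_i$ and $\pi_i:=\omega(\theta_i)z_i/M$, so that $\sum_i\pi_i=1$. We have $z_i'=-\frac12z_i\xi_i$ and $z_i''=\frac34z_i\xi_i^2$. For $i\notin T_*$, the function $\theta_i$ has an extremum at $x$, so $\theta_i'=0$.

By \eqref{exchange}, the functions $(1+\tau\theta_i)z_i$, $i\in T_*$, have a common value $\nu$ near $x$. Differentiating and using $\sum_{i\in T_*}\theta_i'=0$, we get
\[
\theta_i'=\frac{\nu}{2\tau z_i}(\xi_i-\bar\xi),\qquad i\in T_*,
\]
where $\bar\xi$ is the mean of $(\xi_i)_{i\in T_*}$ with weights proportional to $1/z_i$. With $w_i:=\nu^2/(Mz_i)$, it follows that
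\[
\frac{M'}M=-\frac12\sum_i\pi_i\xi_i,\qquad
\frac{M''}M=\frac34\sum_i\pi_i\xi_i^2-\frac1{4\tau}\sum_{i\in T_*}w_i(\xi_i-\bar\xi)^2 .
\]
Therefore
\begin{equation}\label{u2}
\frac{u'}u=2\sum_i\pi_i\xi_i,\qquad
\frac{u''}u=5\Big(\sum_i\pi_i\xi_i\Big)^2-3\sum_i\pi_i\xi_i^2+\frac1\tau\sum_{i\in T_*}w_i(\xi_i-\bar\xi)^2 .
\end{equation}
For $i\in T_*$ we have $z_i\le\nu\le2z_i$, and \eqref{bounds} gives $8\tau\le w_i\le8$. Only indices with $|x_i|\ge\mu/4$ contribute to \eqref{u2}. Hence $\|\nabla u\|\le8\mu$, and $\nabla^2u$ is bounded on the set of regular points.

Choose $\chi\in C^\infty(\R)$ with compact support such that $\chi(t)=t^2$ for $|t|\le5/c$. Put
\[
v(x):=\sum_i\Xi(x_i,u(x)),\qquad\text{where }\ \Xi(a,b):=b\,\chi(a/\sqrt b).
\]
Uniformly in $a$, the quantities $\Xi$, $\Xi_a$, $\Xi_b$, $\Xi_{aa}$, $\Xi_{ab}$, $\Xi_{bb}$ are $O(b)$, $O(b^{1/2})$, $O(1)$, $O(1)$, $O(b^{-1/2})$, $O(b^{-1})$, respectively. By the chain rule, $v=O(\mu^2)$, $\nabla v=O(\mu)$, and $\|\nabla^2v\|\le K$ at regular points for some constant $K$.

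Extend $u$ and $v$ by zero to $\mathcal S$. Both are then $C^1$ on $\R^n$, with zero gradient on $\mathcal S$. Their gradients are Lipschitz. Indeed, on a segment that misses $\mathcal S$, the Hessian bounds give a uniform local Lipschitz constant. If a segment $[x,y]$ meets $\mathcal S$, then $\mu(x)+\mu(y)\le\|x-y\|$ and the gradient bounds apply.

\medskip
\textbf{Step 3.} \emph{Curvature on the subspaces $S_J$.}

Put $\gamma:=c^2/(10n(45n)^4)$. Let $x$ be regular and $|J|=s$. We consider three cases.

(a) \emph{$J$ contains some $j\in T_0$.} For $d=e_j$, formula \eqref{u2} gives $u'=u''=0$. Since $|x_j|\le4\mu\le4\sqrt u/c$, we get $v''=2$.

(b) \emph{$J$ contains some $j\in T_*$.} Take $d=e_j$. Since $|T_*|\ge2$, we have $\sum_{i\in T_*}(\xi_i-\bar\xi)^2\ge\xi_j^2/2$. By \eqref{u2},
\[
u''\ge(4-3)\,u\,\xi_j^2\ge c^2/16\ge\gamma .
\]

(c) \emph{$T_*=\emptyset$ and $J=T_1\setminus\{l\}$, where $\pi_l\le1/3$.} Let $J':=\{i\in J:\pi_i\ge1/(30n)\}$. Then $\sigma:=\sum_{i\in J'}\pi_i\ge19/30$. For $d:=\sum_{i\in J'}x_ie_i$, formula \eqref{u2} gives
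\[
u''=u\,\sigma(5\sigma-3)\ge u/10 .
\]
Since $\pi_i\le\frac32z_i/\zeta$, we have $|x_i|\le(45n)^2\mu$ for $i\in J'$. Hence $u''\ge\gamma\|d\|^2$.

At most two sets $J$ escape these cases. Indeed, such a set is contained in $T_1$. If $T_*\ne\emptyset$, then $|T_1|\le s$, so $J=T_1$. If $T_*=\emptyset$, then $|T_1|=s+1$ and $J=T_1\setminus\{l\}$ with $\pi_l>1/3$. There are at most two such $l$.

\medskip
\textbf{Step 4.} \emph{The objective function.}

Let $\eta:=\gamma/(K+2)$ and
\[
f(x):=\tfrac\eta2\|x\|^2-u(x)-\eta v(x).
\]
Then $f$ is of class $C^{1,1}$ and $f=\frac\eta2\|\cdot\|^2$ on $\mathcal S$. In each of the cases (a)--(c), we have $f''\le-\eta\|d\|^2$.

Let $\mathcal A$ be the set of symmetric matrices for which all but at most two of the principal $s\times s$ submatrices have an eigenvalue $\le-\eta$. This set is closed, and $B\preceq A\in\mathcal A$ implies $B\in\mathcal A$. By Step 3, it contains $\nabla^2f(x)$ for every regular $x$.

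Now let $x$ be any point at which $\nabla f$ is differentiable, and let $q$ be the second-order Taylor polynomial of $f$ there. For $\varepsilon>0$, the function $f-q+\varepsilon\|\cdot-x\|^2$ has a local minimum at $x$. By Lemma~\ref{Jensen}, some regular point $y$ satisfies $\nabla^2f(y)\succeq\nabla^2f(x)-3\varepsilon\,\Id$. Letting $\varepsilon\downarrow0$ gives $\nabla^2f(x)\in\mathcal A$. Hence $\Hs f(0)\subset\mathcal A$.

Since $g$ is linear, $\Hs\Lag(0,\lambda)=\Hs f(0)$ for every $\lambda$. This proves the theorem.
\end{proof}

We next show that pencils are the only linearized cones on which one matrix is guaranteed. The following lemma is an explicit form of a classical fact from potential theory: subspaces of codimension two have zero capacity.

\begin{lemma}\label{cap}
Let $V\subset\R^n$ be a subspace of codimension two, and let $\varepsilon>0$. There is a function $b$, positively homogeneous of degree two and smooth outside the origin, such that
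\[
\Delta b\le\varepsilon\ \text{ on }\R^n\setminus\{0\},\qquad b\ge-\varepsilon\|\cdot\|^2\ \text{ on }\R^n,\qquad b=\tfrac12\|\cdot\|^2\ \text{ on }V .
\]
\end{lemma}

\begin{proof}
Let $t:=\dist(x,V)^2/\|x\|^2$. For $a\in(0,1)$, put $\sigma:=t+2^{-1/a}$ and $b:=\|x\|^2(1-\sigma^a)$. Then $b=\frac12\|x\|^2$ on $V$, and $b\ge(1-2^a)\|x\|^2$ everywhere. Since $\|x\|^2\Delta t=4-2nt$, $\|x\|^2\|\nabla t\|^2=4t(1-t)$ and $t\le\sigma$,
\begin{align*}
\Delta b&=2n(1-\sigma^a)-a(4-2nt)\sigma^{a-1}+4a(1-a)t(1-t)\sigma^{a-2}\\
&\le2n-2n(1-a)\sigma^a-4a^2\sigma^{a-1}.
\end{align*}
For $\sigma\ge a^3$, the last expression is at most $2n(1-(1-a)a^{3a})$, which tends to $0$ as $a\downarrow0$. For $\sigma\le a^3$, it is at most $2n-4a^{3a-1}$, which tends to $-\infty$. It remains to take $a$ small.
\end{proof}

\begin{theorem}\label{classify}
Let $g$ be affine and $\ox\in\Omega$. The following assertions are equivalent.
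\begin{enumerate}
\item[\rm(i)] $L(\ox)$ is a pencil.
\item[\rm(ii)] For every $C^{1,1}$ function $f$ such that $\ox$ is a local solution of \eqref{SP}, some $A\in\Hs f(\ox)$ satisfies $A\succeq0$ on $L(\ox)$.
\item[\rm(iii)] For every $C^{1,1}$ function $f$ such that $\ox$ is an isolated local solution of order $2$ of \eqref{SP}, some $A\in\mathrm{co}\,\Hs f(\ox)$ satisfies $A\succeq0$ on $L(\ox)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{CQ} and Theorem~\ref{main}(ii) give (i) $\Rightarrow$ (ii), and (ii) $\Rightarrow$ (iii) is clear.

To prove (iii) $\Rightarrow$ (i), take $\ox=0$ and note that $\Omega$ coincides with $L(0)$ near the origin. Let $L$ be any finite union of subspaces that is not a pencil. It suffices to find a $C^{1,1}$ function $f$, positively homogeneous of degree two, and finitely many vectors $d_i\in L$ such that
\begin{equation}\label{goal}
f>0\ \text{ on }L\setminus\{0\},\qquad\sum_i\langle Ad_i,d_i\rangle<0\quad\forall A\in\Hs f(0).
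\end{equation}
Indeed, the second inequality passes to the convex hull. We may assume that $L$ spans $\R^n$, since a function on $\operatorname{span}L$ can be composed with the orthogonal projection onto that space. Write $L$ as the union of its maximal subspaces. They are all proper and nonzero.

\medskip
\textbf{Case 1.} \emph{Some maximal subspace has codimension at least two.}

Choose in this subspace a unit vector $d_1$ that belongs to no other maximal subspace. For small $\beta>0$, the quadratic form $q(x):=\|x\|^2-(1+\beta)\langle d_1,x\rangle^2$ is positive definite on every hyperplane contained in $L$, and $q(d_1)<0$. Complete $d_1$ to a basis by vectors $d_2,\dots,d_n\in L$ so short that $\sum_iq(d_i)<0$. After a linear change of coordinates, this basis is orthonormal. Then $\Delta q=2\sum_iq(d_i)<0$.

Enlarge each maximal subspace that is not a hyperplane to a subspace $V_j$ of codimension two. Fix $K>0$ such that $q+\frac K2\|\cdot\|^2$ is positive definite. Let $b_j$ be given by Lemma~\ref{cap} for $V_j$, and put $f:=q+K\sum_jb_j$. If $\varepsilon$ is small, then $f>0$ on $L\setminus\{0\}$, and $\Delta f\le\frac12\Delta q<0$ outside the origin.

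By homogeneity, $f$ is of class $C^{1,1}$, and $\nabla f$ can be differentiable at the origin only if $f$ is quadratic. So every limiting Hessian has negative trace, which is \eqref{goal}.

\medskip
\textbf{Case 2.} \emph{All maximal subspaces are hyperplanes.}

Let $E$ be the span of their normals, and let $\Pi$ be the orthogonal projection onto $E$. Then $\Pi L=L\cap E$. Since $L$ is not a pencil, $k:=\dim E\ge3$.

The closure of a component of $E\setminus L$ is a pointed polyhedral cone. It has a base that is a $(k-1)$-dimensional polytope in an affine hyperplane $H\not\ni0$ of $E$. Let $D$ be the ellipsoid of maximal volume in this polytope. By John's theorem \cite{Ball}, the points where $D$ touches the boundary of the polytope affinely span $H$. There are finitely many such points, since each facet contains at most one.

Let $q$ be a quadratic form on $E$ that is negative exactly at the nonzero multiples of relative interior points of $D$, and zero exactly at the multiples of relative boundary points of $D$. Then
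\[
\tilde q(x):=q(\Pi x)+\|x-\Pi x\|^2
\]
is nonnegative on $L$. Its zero set $L_0$ in $L$ is the union of the lines through the contact points. These lines span $E$ and have codimension $k-1\ge2$ in $E$.

Case 1, applied to $L_0\subset E$, gives a function $f_0$ and vectors $d_i\in L_0$. The form $\tilde q$ is positive on the compact set $\{x\in L:\|x\|=1,\ f_0(\Pi x)\le0\}$. Hence $f:=f_0\circ\Pi+K\tilde q$ is positive on $L\setminus\{0\}$ for large $K$. Since $\tilde q(d_i)=0$, the second inequality in \eqref{goal} is inherited from $f_0$.
\end{proof}

We end this section with three examples on the hypotheses of Theorem~\ref{main}. In all of them, $\ox=0$. The first shows that the UACQ in part (ii) cannot be weakened to the ACQ.

\begin{example}\label{ex-spiral}
Let $n=m=2$ and $s=1$. For small $x\ne0$, put
\[
\alpha(x):=\ln\ln(1/\|x\|),\qquad\nu(x):=(-\sin\alpha(x),\cos\alpha(x)),\qquad\beta(x):=\langle\nu(x),x\rangle ,
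\]
and let $\beta(0):=0$. Near the origin, take $f:=-\beta^2$ and $g:=(\|x\|^2\beta,\,1)$. As $x\to0$, we have $\nabla\beta=\nu+o(1)$ and $\nabla^2\beta=o(1/\|x\|)$. Hence $\nabla^2f=-2\nu\nu^T+o(1)$ and $\nabla^2g_1=o(1)$, and the data are of class $C^{1,1}$.

Here $N=1$, so local complementary slackness and the intersection property hold. Every ray from the origin meets $\Omega=\{\beta=0\}$ at arbitrarily small nonzero points. Thus the ACQ holds, with $L(0)=\R^2$. The origin is a local solution, since $f=0$ on $\Omega$.

For every $\lambda$, each member of $\Hs\Lag(0,\lambda)$ has the form $-2\nu\nu^T$ with $\|\nu\|=1$. Such a matrix is nonnegative on one line only. So there is no certificate.
\end{example}

The second example shows that the UACQ alone gives neither a certificate nor the SSOC.

\begin{example}\label{ex-nine}
Let $n=3$, $m=9$ and $s=6$, with variables $(x,y)\in\R^2\times\R$. Let $a_1,a_2,a_3$ be the unit vectors with polar angles $0,\pi/3,2\pi/3$, and put $p_j(x):=\langle a_j,x\rangle^2-\frac23\|x\|^2$. Then $\max_jp_j\ge0$. Take
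\[
f:=y,\qquad g_{ij}:=y-p_j(x)+i\min\{p_j(x),0\}^3,\qquad i,j\in\{1,2,3\}.
\]
A point is feasible if and only if at least three of these $C^2$ functions vanish there. At most two indices $j$ have $p_j(x)<0$, and each of them contributes at most one zero. Hence
\[
\Omega=\bigcup_j\{(x,y):y=p_j(x)\ge0\}.
\]
The origin is a solution, and the UACQ holds with $L_I=\R^2\times\{0\}$ for all $I\in\I$.

Every multiplier satisfies $\sum_{i,j}\lambda_{ij}=-1$. So the restriction of $\nabla^2\Lag(0,\lambda)$ to $\R^2\times\{0\}$ has trace $-2/3$, and it is never positive semidefinite.
\end{example}

The third example shows that the multipliers in part (iii) may have to differ, even when $L(\ox)$ is a pencil.

\begin{example}
Let $n=3$, $m=6$ and $s=3$, with variables $(x_1,x_2,y)$. Put $p:=x_2^2-x_1^2$ and
\[
f:=y,\qquad g_i:=y-p+ix_1,\qquad g_{3+i}:=y+p+ix_2,\qquad i=1,2,3 .
\]
The branches $\{1,2,3\}$ and $\{4,5,6\}$ give the curves $\{x_1=0,\ y=x_2^2\}$ and $\{x_2=0,\ y=x_1^2\}$. In each of them, two equations have independent gradients and the third is a linear combination of these two. Every other branch has three independent gradients and reduces locally to the origin. Thus \eqref{eb} holds for all branches, and so does the MSCQ. The origin is an isolated local solution of order $2$, and $L(0)=\R e_1\cup\R e_2$.

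A multiplier has at most three nonzero entries and satisfies
\[
\sum_{i=1}^6\lambda_i=-1,\qquad\sum_{i=1}^3i\lambda_i=\sum_{i=1}^3i\lambda_{3+i}=0 .
\]
One of the two groups contains at most one nonzero entry, and hence none. Therefore $\Lag(\cdot,\lambda)=\pm p$, and the SSOC fails. Since $\nabla g(0)$ has rank $3=r$, the inequality in Proposition~\ref{CQ}(ii)(d) must be strict.
\end{example}

\section{Conclusions}\label{S5}

We have strengthened the direction-by-direction necessary conditions for $C^{1,1}$ sparsity constrained problems to matrix inequalities that hold on whole branches. Under metric subregularity, $\lceil N/2\rceil$ limiting Hessians suffice, and no smaller number does in general. The tangential complementarity condition allows a common multiplier and covers the hypotheses previously used for that purpose. For affine constraints, one matrix is guaranteed exactly when the linearized cone is a pencil.

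Two questions remain open. Theorem~\ref{classify} shows that convex combinations of limiting Hessians do not enlarge the class of cones with a single matrix, but we have not determined the optimal size of a certificate when they are allowed. It is also natural to ask what replaces pencils when the branches involve inequalities, as they do for complementarity constraints.

\end{document}
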